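\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}

\title[Exact list sizes for long $q$-ary sequences]{Exact List Sizes for Reconstructing Long $q$-ary Sequences from Any Number of Deletion or Insertion Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the list version of Levenshtein's reconstruction problem, in which an arbitrary $q$-ary word is observed through distinct outputs of a channel that deletes, or inserts, exactly $t$ symbols. For every fixed $q\ge2$ and $t\ge1$ and all sufficiently large lengths, we determine the exact worst-case list size for every number of outputs. Equivalently, we find the largest intersection of $\ell$ deletion balls, and of $\ell$ insertion balls, for every $\ell$. The worst-case list size takes exactly $2^{t+1}-1$ positive values, and we give formulas for these values and for the numbers of outputs at which it changes. For long words, a special case answers a question of Zhu on $q$-ary deletion balls.
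\end{abstract}
\maketitle

\section{Introduction}

In Levenshtein's reconstruction model \cite{Lev1,Lev2}, a receiver holds several distinct corrupted copies, or \emph{reads}, of one word. The model is now studied mainly because of DNA storage, where the alphabet has four symbols and each strand is read many times. Levenshtein found the number of reads that guarantees unique recovery of an arbitrary $q$-ary word from $t$ deletions or $t$ insertions. This is a question about the intersection of two balls. Versions in which the two centers belong to a code were treated by Sala, Gabrys, Schoeny and Dolecek \cite{Sala} for insertions. For deletions they were treated by Gabrys and Yaakobi \cite{GY}, Pham, Goyal and Kiah \cite{PGK}, Sun and Ge \cite{SG}, and Wang, Li and Fu \cite{WLF}.

Levenshtein's threshold has order $n^{t-1}$ for words of length $n$. A receiver with fewer reads can in general only output a list, and one would like to know how long this list can be. For substitutions, see Yaakobi and Bruck \cite{YB} and Junnila, Laihonen and Lehtil\"a \cite{JLL}. Abu-Sini and Yaakobi \cite{AY} began the study of insertions and deletions, for binary words and specific numbers of reads. Zhu \cite{Zhu} determined the largest intersection of $\ell$ binary deletion balls for $\ell\le n-t+1$, and asked for the answer over larger alphabets. For long words, we solve the problem for every alphabet, every number of reads and both channels.

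Let $\Sigma$ be an alphabet of size $q$, let $m=n-t$, and write $y\preceq x$ if $y$ is a subsequence of $x$. Nonempty sets $A\subseteq\Sigma^n$ and $B\subseteq\Sigma^m$ are \emph{compatible} if $y\preceq x$ for all $x\in A$ and $y\in B$. For the deletion channel, $B$ is the set of reads and $A$ is the list. For the insertion channel the roles are exchanged. Put
\[
Q_j=1+X+\dots+X^{j-1},\quad Q=Q_q,\quad g=\frac{X}{1-(q-1)X},\quad h=\frac{X}{1-(q-2)X},
\]
\[
V(m,k)=[X^k]\frac{Q^m}{1-X},\qquad I(n,s)=\sum_{i=0}^s\binom ni(q-1)^i,
\]
where $[X^k]$ extracts a coefficient. Let $\cK_t$ be the set of integer sequences $\kappa=(k_0,\dots,k_r)$ with $k_0\ge\dots\ge k_r\ge0$ and $k_0+r\le t$. We call them \emph{profiles} and order them lexicographically, a proper prefix being smaller. There are $2^{t+1}-1$ profiles. Define integers $p_j,\gamma_j$ by $p_0=0$ and
\begin{equation}\label{eq:p}
k_{j-1}-k_j=(q-1)(p_j-p_{j-1})-\gamma_j,\qquad 1\le\gamma_j\le q-1,
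\end{equation}
and set
\begin{align*}
L(\kappa)&=I(n,t-k_0)-\sum_{j=1}^r[X^{n+1}]\,g^{m+k_j}h^{k_0-k_j+j},\\
N(\kappa)&=V(m,k_0)+\sum_{j=1}^r[X^{k_j}]\,Q_{\gamma_j}Q^{m-p_j}.
\end{align*}

\begin{theorem}\label{thm:main}
For $q\ge2$ and $t\ge1$ there is $n_0(q,t)$ such that the following holds for $n\ge n_0(q,t)$ and all $L,N\ge1$. Compatible sets with $|A|=L$ and $|B|=N$ exist if and only if
\[
L\le L(\kappa)\quad\text{and}\quad N\le N(\kappa)\qquad\text{for some }\kappa\in\cK_t.
\]
Moreover, $N(\kappa)$ is strictly increasing and $L(\kappa)$ is strictly decreasing on $\cK_t$.
\end{theorem}

Thus the worst-case list size for $\ell$ deletion reads, which is the largest intersection of $\ell$ insertion balls, is $\max\{L(\kappa):N(\kappa)\ge\ell\}$. The worst-case list size for $\ell$ insertion reads, which is the largest intersection of $\ell$ deletion balls, is $\max\{N(\kappa):L(\kappa)\ge\ell\}$. Here an empty maximum is $0$. For $q=4$ and $t=2$ the values are as follows.
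\[
\begin{array}{c|ccccccc}
\kappa&(0)&(0,0)&(0,0,0)&(1)&(1,0)&(1,1)&(2)\\\hline
N(\kappa)&1&2&3&n-1&n&2n-3&\binom n2\\
L(\kappa)&I(n,2)&6n&3n+2&3n+1&3&2&1
\end{array}
\]
The profiles $(0,0)$ and $(t-1,t-1)$ give Levenshtein's two formulas. We also have $L(t-1,t-\ell+1)=\ell$ for $2\le\ell\le t+1$ and $L(t-1)=(q-1)n+1$, which gives the following corollary.

\begin{corollary}
Let $n\ge n_0(q,t)$ and $2\le\ell\le(q-1)n+1$. Write $\ell-2=(q-1)p-\gamma$ with $1\le\gamma\le q-1$. The largest intersection of $\ell$ deletion balls of radius $t$ with distinct centers in $\Sigma^n$ has size
\[
V(n-t,t-1)+[X^{t-\ell+1}]\,Q_\gamma Q^{n-t-p}.
\]
\end{corollary}

For $q=2$ this is Zhu's formula, which is proved in \cite{Zhu} for all $n\ge t+\ell-1$.

\emph{Our Contributions.} The first contribution is the entire trade-off between reads and list size, where both may grow polynomially in $n$. The second is a reduction to cross-intersecting families of sets, under which the extremal pairs become lexicographic families, as in the Kruskal--Katona theorem \cite{Kat,Kru}. This reduction alone is not enough, because different sets of deleted positions can give the same word. When $q\ge3$, the number of such coincidences depends on where the candidates differ. If they differ near an end, we use the partition by first symbols of \cite{Lev2,GY,Zhu} and induct on $t$. Otherwise we show that there are more coincidences than in the extremal construction. Yu, Ge and Schwartz \cite{YGS} also approximate by a ball and then count coincidences, in their diameter theorem for insertions and deletions.

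\section{Preliminaries and Tools}

Throughout, implied constants and the word \emph{bounded} refer to bounds depending only on $q$ and $t$, and $m$ is large. Let $\cD_k(x)$ and $\cI_k(x)$ be the sets of words obtained from $x$ by $k$ deletions and by $k$ insertions. A word is \emph{cyclic} if any $q$ consecutive symbols in it are distinct. If $|x|=m+k$, then $|\cD_k(x)|\le V(m,k)$, with equality for cyclic $x$ \cite{HR}. If $|y|=n-s$, then $|\cI_s(y)|=I(n,s)$ \cite{Lev2}. Note that
\begin{equation}\label{eq:V}
V(m,k-1)=\sum_{i=1}^qV(m-1,k-i).
\end{equation}

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(a)] Let $y\not\preceq x$, with both lengths in $[m,n]$. Then $x$ and $y$ have $O(n^{|y|-m-1})$ common subsequences of length $m$ and $O(n^{n-|x|-1})$ common supersequences of length $n$.
\item[(b)] Let $A,B$ be compatible. There are $O(1)$ common subsequences of $A$ such that each word of $B$ is contained in one of them. There are $O(1)$ common supersequences of $B$ such that each word of $A$ contains one of them.
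\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Lemmas 3.3 and 5.3]{SG}, two words of lengths $M+a$ and $M+b$ have at most $\binom{a+b}a$ maximal common subsequences of length $M$. Likewise, two words of lengths $M-a$ and $M-b$ have at most $\binom{a+b}a$ minimal common supersequences of length $M$. This gives (a). For (b), start with one word of $A$. Whenever a current word is not contained in some $x\in A$, replace it by its maximal common subsequences with $x$ of length at least $m$. Lengths decrease, so the depth of this process is bounded. The second assertion is symmetric.
\end{proof}

\subsection{Patterns}

The \emph{order} of a power series is the degree of its lowest nonzero term. We write $f<f'$ if the lowest nonzero coefficient of $f'-f$ is positive. Suppose that $f\le f'$ belong to a fixed finite set and that $j$ is bounded. Then $[X^j]Q^mf\le[X^j]Q^mf'$ for large $m$, strictly if $f'-f$ has order at most $j$. The same holds with $(1-(q-1)X)^{-m}$ in place of $Q^m$.

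Put $\rho=1-h=h/g$. For an integer $\Lambda=(q-1)e+\gamma$ with $1\le\gamma\le q-1$, put $\Lambda^-=(q-1)e$ and $T_\Lambda=Q_{\gamma+1}Q^e$. Then
\[
T_j=Q_{j+1}\ \ (0\le j\le q-1),\qquad T_{\Lambda+q-1}=QT_\Lambda,\qquad T_\Lambda=T_{\Lambda^-}+XT_{\Lambda-1}.
\]
A \emph{pattern} is a finite binary string or the special symbol $\top$. Define
\begin{align*}
\theta(\varnothing)&=0,&\theta(\top)&=1,&\theta(1\omega)&=\rho\,\theta(\omega),&\theta(0\omega)&=\rho+h\,\theta(\omega),\\
\Psi_\Lambda(\varnothing)&=0,&\Psi_\Lambda(\top)&=T_\Lambda,&\Psi_\Lambda(1\omega)&=X\Psi_{\Lambda-1}(\omega),&\Psi_\Lambda(0\omega)&=XT_{\Lambda-1}+\Psi_{\Lambda^-}(\omega).
\end{align*}
Trailing ones have no effect and are ignored. The recursions are consistent with the conventions $1\top=0$ and $0\top=\top$, and they give $\Psi_{\Lambda+q-1}=Q\Psi_\Lambda$. For a string with $i_*$ zeros and $j_*$ ones, they also give
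\begin{equation}\label{eq:theta}
1-\theta(\omega)=\sum_{\text{ones of }\omega}h^{i+1}\rho^j+h^{i_*}\rho^{j_*},
\end{equation}
where $i$ and $j$ count the zeros and the ones preceding the given one. We order strings by padding them with ones and comparing at the first difference, where the string with a $0$ is larger. The largest pattern is $\top$.

For $k+s=t+1$, define
\begin{gather*}
\Gamma_M(\theta)=\frac{g^M(1+(g-1)\theta)}{1-qX}=\frac{g^M}{1-qX}-\frac{\theta g^{M+1}}X,\\
\alpha(\omega)=[X^n]\Gamma_{m+k-1}(\theta(\omega))=I(n,s-1)+[X^s]\frac{1-\theta(\omega)}{(1-(q-1)X)^{m+k}},\\
\beta(\omega)=\beta_{m,k}(\omega)=V(m,k-1)+[X^k]Q^m\Psi_0(\omega).
\end{gather*}
A profile $\kappa$ corresponds to $k=k_0+1$ and $\omega=1^{k_0-k_1}0\cdots1^{k_{r-1}-k_r}0$. If $\sigma_j=k_0-k_j$ is the number of ones before the $j$th zero, then
\begin{equation}\label{eq:explicit}
\theta(\omega)=\sum_j\rho^{\sigma_j+1}h^{j-1},\qquad \Psi_0(\omega)=\sum_jX^{\sigma_j+1}Q_{\gamma_j}Q^{-p_j}.
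\end{equation}
Hence $L(\kappa)=\alpha(\omega)$ and $N(\kappa)=\beta(\omega)$. Formula \eqref{eq:explicit} holds for every string, with $\sigma_0=0$ and $\sigma_j-\sigma_{j-1}$ on the left of \eqref{eq:p}. The pair $(k,\top)$ represents the profile $(k)$. For $k,s\ge1$, call a pattern \emph{admissible} if it represents a member of $\cK_t$. This means that it is $\top$, or has at most $k-1$ ones and at most $s$ zeros.

\begin{lemma}\label{lem:pattern}
\begin{enumerate}
\item[(a)] If $\Lambda\le\Lambda'$, then $0\le\Psi_{\Lambda'}(\omega)-\Psi_\Lambda(\omega)\le T_{\Lambda'}-T_\Lambda$.
\item[(b)] The series $\theta(\omega)$ and $\Psi_\Lambda(\omega)$ increase with $\omega$. On $\cK_t$, the function $N$ is strictly increasing and $L$ is strictly decreasing.
\item[(c)] Let $k,s\ge1$. Every pattern of bounded length can be replaced by an admissible one without decreasing $\beta$ or any coefficient of $\Gamma_{m+k-1}(\theta(\omega))$ of degree at most $m+t$.
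\end{enumerate}
\end{lemma}

\begin{proof}
Both $T_\Lambda$ and $\Lambda^-$ are nondecreasing in $\Lambda$. The series $\bar\Psi_\Lambda=T_\Lambda-\Psi_\Lambda$ satisfies $\bar\Psi_\Lambda(1\omega)=T_{\Lambda^-}+X\bar\Psi_{\Lambda-1}(\omega)$ and $\bar\Psi_\Lambda(0\omega)=\bar\Psi_{\Lambda^-}(\omega)$. By induction, both $\Psi$ and $\bar\Psi$ are nondecreasing in $\Lambda$, which is (a).

For (b), let $\omega=\pi1\omega_1$ and $\omega'=\pi0\omega_2$ be strings, where $\pi$ has $i$ zeros and $j$ ones. Then $\Psi_\Lambda(\omega')-\Psi_\Lambda(\omega)$ is positive of order $j+1$. Also $\theta(\omega')-\theta(\omega)\ge h^i\rho^{j+1}(1-\theta(\omega_1))$. By \eqref{eq:theta}, this is positive of order at most the number of zeros of $\omega$. The comparison with $\top$ is the same. For admissible patterns these orders are at most $k$ and $s$. Since $(k,\top)$ and $(k+1,\varnothing)$ represent the same profile, (b) follows.

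For (c), cut the string just before its $k$th one, if there is one. This preserves $\beta$ and does not increase $\theta$. If more than $s$ zeros remain, replace everything after the $s$th zero by $\top$. This does not decrease $\beta$ and preserves $\theta$ modulo $X^{s+1}$.
\end{proof}

\begin{lemma}\label{lem:merge}
For patterns $\omega_0\le\omega_1$ there is a pattern $\omega$ such that, for all $\Lambda$,
\[
\theta(\omega)\le h\theta(\omega_0)+\rho\theta(\omega_1),\qquad \Psi_\Lambda(\omega_0)+X\Psi_{\Lambda+q-2}(\omega_1)\le Q\Psi_\Lambda(\omega).
\]
\end{lemma}

\begin{proof}
If $\omega_1=\top$, take $\omega=0\omega_0$. Then $Q\Psi_\Lambda(\omega)=XT_{\Lambda+q-2}+\Psi_{\Lambda^-+q-1}(\omega_0)$, and Lemma~\ref{lem:pattern}(a) applies. If $\omega_0=\varnothing$, then $\omega=1\omega_1$ gives equality. We now induct on the length of $\omega_0$.

If both patterns start with $1$, remove it, apply induction and prepend $1$. This includes the case where $\omega_0$ starts with $1$ and $\omega_1=0=1\top$.

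If both start with $0$, we proceed in the same way, using
\[
\Psi_{\Lambda+q-2}(0\omega')\le XQ_{q-1}T_{\Lambda-1}+\Psi_{\Lambda^-+q-2}(\omega').
\]
To check this we may assume $1\le\Lambda\le q-1$. For $\Lambda=1$ the left side is $XQ_{q-1}+\Psi_0(\omega')$. For $\Lambda\ge2$ it is
\[
XQQ_{\Lambda-1}+\Psi_{q-1}(\omega')\le XQQ_{\Lambda-1}+X^{q-1}+\Psi_{q-2}(\omega'),
\]
and $Q_{q-1}Q_\Lambda-QQ_{\Lambda-1}=X^{\Lambda-1}Q_{q-\Lambda}\ge X^{q-2}$.

In the remaining case $\omega_0=1\omega'$ and $\omega_1=0\omega''$, where both $\omega'$ and $\omega''$ contain a zero. Take $\omega=0$. We have $\theta(\omega')+\theta(\omega'')>1$, which gives the first inequality. In the second, the left side has order at least $2$ and the right side is positive of order $1$.
\end{proof}

\subsection{Cells}

Let $w=ucv$ and $z=uv$, where $c$ is a symbol and $|w|=m+k=n-s+1$. Number the positions of $w$ from $-|u|$ to $|v|$, so that $w_0=c$.

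Let $F$ be a set of nonzero positions, which we call \emph{skipped}. The other positions are \emph{kept}. The \emph{anchor} of $i\in F$ is the first kept position met when moving from $i$ towards $0$. Call $F$ \emph{reduced} if the symbol at each $i\in F$ differs from the symbol at its anchor.

Suppose that $y\preceq w$ and $y\not\preceq z$. Then $y$ factors uniquely as $y'cy''$ with $y'\preceq u$ and $y''\preceq v$, and we have $y'c\not\preceq u$ and $cy''\not\preceq v$. Embed $y'$ leftmost in $u$ and $y''$ rightmost in $v$. The unused positions form a reduced set, and this is a bijection between such words $y$ and reduced sets. The \emph{cells} of $y$ are the pairs $(i,w_\lambda)$, where $i$ is skipped and $\lambda$ is its anchor. A cell determines its anchor, namely the nearest occurrence of its symbol in the direction of $0$.

Suppose that $x\succeq z$ and $x\not\succeq w$. Embedding $u$ leftmost and $v$ rightmost gives
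\[
x=G_{-|u|}w_{-|u|}\cdots G_{-1}w_{-1}\;G_0\;w_1G_1\cdots w_{|v|}G_{|v|},
\]
where the \emph{gap} $G_i$ avoids $w_i$. Every choice of such gaps arises from exactly one such $x$. The \emph{cells} of $x$ are the pairs $(i,d)$ with $i\ne0$ and $d$ occurring in $G_i$.

\begin{lemma}\label{lem:cells}
\begin{enumerate}
\item[(a)] If $x,y$ are as above and $y\preceq x$, then they have a common cell.
\item[(b)] Fix $i+j$ cells at distinct positions, with $i+j$ bounded. The number of words in $\cI_s(z)\setminus\cI_{s-1}(w)$ that have the first $i$ cells and none of the other $j$ is
\[
[X^s]\,h^i\rho^j(1-(q-1)X)^{-(m+k)}.
\]
This is $\Theta(n^{s-i})$ if $i\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose there is no common cell, and embed $y'c$ leftmost in $x$. Consider a symbol of $y'c$ coming from position $\lambda$. It occurs neither in $G_\lambda$ nor in $G_iw_i$ for any $i<0$ anchored at $\lambda$. By induction, each symbol of $y'$ is placed at the corresponding displayed $w_\lambda$, and $c$ can only be placed after $G_0$. Symmetrically, every embedding of $cy''$ places $c$ before $G_0$. Hence $y\not\preceq x$, which proves (a).

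Each gap has generating function $(1-(q-1)X)^{-1}$. Forbidding one more symbol multiplies it by $\rho$, and requiring that symbol multiplies it by $h$. This proves (b).
\end{proof}

\section{The Intersection of Arbitrarily Many Balls}

We now prove Theorem~\ref{thm:main}. Its last assertion is Lemma~\ref{lem:pattern}(b).

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
For $\kappa\in\cK_t$ and large $n$, there are compatible sets of sizes $L(\kappa)$ and $N(\kappa)$.
\end{theorem}

\begin{proof}
Let $\kappa$ correspond to $k$ and the string $\omega$. Take a cyclic word $w=cz$ of length $m+k$, so that $u$ is empty. We assign cells to the entries of $\omega$. Start with $\lambda=0$ and consider $i=1,2,\dots$ in turn. If $w_i=w_\lambda$, set $\lambda=i$. Otherwise assign the cell $(i,w_\lambda)$ to the next entry of $\omega$, and set $\lambda=i$ if that entry is $0$.

Let $A$ consist of $\cI_{s-1}(w)$ and of the other words of $\cI_s(z)$ that have either the cells of all zeros, or the cell of some one and of all zeros before it. Lemma~\ref{lem:cells}(b) and \eqref{eq:theta} give $|A|=\alpha(\omega)$.

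Let $B$ consist of $\cD_{k-1}(z)$ and of the other words of $\cD_k(w)$ that skip the position of some zero and of all ones before it. Recording the number of skips after each kept position identifies reduced $k$-sets with vectors in $\{0,\dots,q-1\}^m$ of sum $k$. Reveal such a set from left to right. The remaining choices have generating function $T_\Lambda$, where initially $\Lambda=(q-1)m$. At an assigned position, skipping replaces $\Lambda$ by $\Lambda-1$ and keeping replaces it by $\Lambda^-$. Hence $|B|=V(m,k-1)+[X^k]\Psi_{(q-1)m}(\omega)=\beta(\omega)$.

It remains to check compatibility. For an assigned position $i$, let $y^{(i)}$ be $w$ with $i$ and the positions of all earlier ones deleted. Let $x^{(i)}$ be obtained from $z$ by inserting, after its position, the symbol of the cell at $i$ and of the cell of each earlier zero. Then $y^{(i)}\preceq x^{(i)}$. Indeed, each kept symbol $w_\lambda$ with $\lambda<i$ can be matched with its copy at, or just after, the next value of $\lambda$, and the last of them with its copy inserted after $i$.

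Now let $y\in B$ and $x\in A$. If $y\preceq z$ or $w\preceq x$, then $y\preceq x$. Otherwise let $i$ be the position of the zero that puts $y$ in $B$, or of the one that puts $x$ in $A$ if such a one comes earlier. Then $y\preceq y^{(i)}\preceq x^{(i)}\preceq x$.
\end{proof}

\subsection{The Upper Bound}

We use induction on $t$. The case $t=0$ is trivial, with $\cK_0=\{(0)\}$. Let $A,B$ be compatible, and choose $k\le t$ with $V(m,k-1)<|B|\le V(m,k)$. If $|A|\le I(n,t-k)$, which always holds for $k=0$, then the profile $(k)$ suffices. We may therefore assume that
\begin{equation}\label{eq:large}
k,s\ge1,\qquad k+s=t+1,\qquad |A|>I(n,s-1),\qquad |B|>V(m,k-1).
\end{equation}
By Lemma~\ref{lem:pattern}(c), it is enough to find a pattern of bounded length with
\begin{equation}\label{eq:goal}
|A|\le\alpha(\omega),\qquad |B|\le\beta(\omega).
\end{equation}

\begin{lemma}\label{lem:sandwich}
There are words $z\preceq w$ of lengths $m+k-1$ and $m+k$ such that $A\subseteq\cI_s(z)$ and $B\subseteq\cD_k(w)$.
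\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cover}(b), some common subsequence $z$ of $A$ contains $\Omega(n^{k-1})$ words of $B$. Hence $|z|\ge m+k-1$, and equality holds because $|A|>I(n,s-1)$. Similarly, $B$ has a common supersequence $w$ with $|w|\le n-s+1=m+k$, and equality holds because $|B|>V(m,k-1)$. Lemma~\ref{lem:cover}(a) now forces $z\preceq w$.
\end{proof}

By \eqref{eq:large}, the sets $A'=A\setminus\cI_{s-1}(w)$ and $B'=B\setminus\cD_{k-1}(z)$ are nonempty. If $k=1$, each word of $B'$ has one cell, and these cells are at distinct positions. Every word of $A'$ has all of them. Thus $|B'|\le s$, and $\omega=0^{|B'|}$ satisfies \eqref{eq:goal}.

Let $k\ge2$, and let $n_1$ be a large constant. Suppose that $z$ and $w$ have both a common prefix and a common suffix longer than $|z|-n_1$. Then $w$ has $O(1)$ runs, so $|B|=O(1)$, contrary to \eqref{eq:large}. After reversing all words if necessary, we may assume that the longest common prefix $u$ has length at most $|z|-n_1$. \emph{Among all pairs $(z,w)$ as in Lemma~\ref{lem:sandwich}, choose one with $u$ shortest.} Then
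\[
w=ucv,\qquad z=uv,\qquad v_1\ne c,\qquad |v|\ge n_1.
\]
We distinguish two cases.

\medskip
\textbf{Case 1:} $|u|\le1$ or $q=2$.

\textbf{Case 2:} $|u|\ge2$ and $q\ge3$.
\medskip

We begin with \textbf{Case 1}. In the next two lemmas $m$ is any sufficiently large integer. Let $E(Y)$ be the generating function, by length, of the common supersequences of a set $Y$. Write $F\le_M F'$ for coefficientwise inequality up to degree $M$. The series $g$ counts the words that end at their first occurrence of a given symbol, and $h$ counts those that also avoid a second given symbol. In particular $E(\{v\})=\Gamma_{|v|}(0)$.

\begin{lemma}\label{lem:race}
Let $0\le k\le t$ and $|v|=m+k-1$, and let $C\subseteq\Sigma^{m-1}$ satisfy $|C|\le V(m-1,k)$. Let $0\le j\le q-1$ and $c\notin\{v_1,\dots,v_j\}$. There is a pattern $\omega$ of bounded length such that
\[
|C|\le V(m-1,k-j-1)+[X^k]Q^{m-1}\Psi_j(\omega),\qquad E(\{v\}\cup cC)\le_M\Gamma_{|v|}(\theta(\omega)).
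\]
Here $M=m+t$ if $j\ge1$, and $M=m+t-1$ if $j=0$.
\end{lemma}

\begin{proof}
If $|C|\le V(m-1,k-j-1)$, take $\omega=\varnothing$. Otherwise take the least $\kappa\in\cK_t$ with $N(\kappa)\ge|C|$, where $N$ is computed with $m-1$ in place of $m$. It is represented by a pair $(k-f,\omega')$ with $0\le f\le j$.

For each $t'<t$, apply the induction hypothesis to $C$ and its common supersequences of length $m-1+t'$, if there are any. The resulting profile is at least $\kappa$, because $N$ does not depend on $t$. By Lemma~\ref{lem:pattern}(b),
\[
|C|\le\beta_{m-1,k-f}(\omega'),\qquad E(C)\le_{m+t-2}\Gamma_{|v|-f-1}(\theta(\omega')).
\]
Put $J=\min(f+1,j)$. If a word contains $v_1\cdots v_J$ before any $c$, require only that it contain all of $cC$. For the other words, require only that they contain $v$. Coefficientwise,
\[
E(\{v\}\cup cC)\le\Gamma_{|v|}(0)+h^J\bigl(gE(C)-\Gamma_{|v|-J}(0)\bigr).
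\]
Take $\omega=1^j\omega'$ if $f=j$, and $\omega=1^f0\omega'$ if $f<j$. Substituting the bound for $E(C)$ and using $h=\rho g$, we obtain exactly $\Gamma_{|v|}(\theta(\omega))$ on the right. The resulting inequality holds up to degree $m+t+J-1$. Finally, $\Psi_j(\omega)=X^{f+1}Q_{j-f}+X^f\Psi_0(\omega')$ in both cases, where $Q_0=0$. So the asserted bound for $|C|$ equals $\beta_{m-1,k-f}(\omega')$.
\end{proof}

\begin{lemma}\label{lem:end}
Let $1\le k\le t$, and let $w=ucv$ have length $m+k$, with $v_1\ne c$ and $|v|\ge n_1$. Suppose that $|u|\le1$ or $q=2$. For every $B\subseteq\cD_k(w)$ there is an admissible pattern $\omega$ with
\[
|B|\le\beta_{m,k}(\omega),\qquad E(\{uv\}\cup B)\le_{m+t}\Gamma_{m+k-1}(\theta(\omega)).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pattern}(c), a pattern of bounded length suffices. Put $B^d=\{y:dy\in B\}$. Let $i_d$ be the first position of $d$ in $v$, or $\infty$ if there is none. We induct on $|u|$.

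If $u$ is empty, apply Lemma~\ref{lem:race} to $B^c$ with $j=\min(i_c-1,q-1)\ge1$. For $d\ne c$ we have $|B^d|\le V(m-1,k-i_d)$. These terms sum to at most the right side of \eqref{eq:V} without its term $i=j+1$. Since $\Psi_j\le\Psi_{q-1}=Q\Psi_0$, the result follows.

Now let $u=bu'$. Induction applied to $B^b\subseteq\cD_k(u'cv)$ gives a pattern $\omega_0$. We choose a symbol $d\ne b$ and a pattern $\omega_1$ as follows.
\begin{itemize}
\item If $q=2$, let $d$ be the other symbol. Apply Lemma~\ref{lem:race} to $B^d$, the word $u'v$ and the symbol $d$, with radius $k-1$ and $j=0$.
\item If $q\ge3$ and $b\ne c$, then $u'$ is empty. Do the same with $d=c$ and $j=\min(i_c-1,q-2)$.
\item If $q\ge3$ and $b=c$, take any $d\ne b$ and $\omega_1=\varnothing$.
\end{itemize}
For $q\ge3$, each symbol $e\notin\{b,c\}$ satisfies $|B^e|\le V(m-1,k-1-i_e)$. Summing by \eqref{eq:V} as before, we obtain in all cases
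\[
|B|\le V(m,k-1)+[X^k]Q^{m-1}\bigl(\Psi_0(\omega_0)+X\Psi_{q-2}(\omega_1)\bigr).
\]
This remains true after replacing $\omega_1$ by $\max(\omega_0,\omega_1)$, which we do.

Write a common supersequence of $uv$ and $B$ as $Gbx'$, where $G$ avoids $b$. Then $x'$ contains $u'v$ and all of $B^b$. If $G$ avoids $d$, then $x'$ also contains all of $dB^d$, so both the bound for $B^b$ and the bound for $B^d$ apply. The prefixes $Gb$ that contain $d$ are counted by $gh$, and the others by $g\rho$. Therefore
\[
E(\{uv\}\cup B)\le_{m+t}\Gamma_{m+k-1}\bigl(h\theta(\omega_0)+\rho\theta(\omega_1)\bigr).
\]
Lemma~\ref{lem:merge} completes the proof.
\end{proof}

This proves \eqref{eq:goal} in Case 1. For \textbf{Case 2} we need an estimate for the number of words with prescribed skips. Put
\[
\langle f\rangle=[X^k]\frac{fQ^m}{1-X}.
\]
An \emph{event} is a condition on which of a bounded number of specified positions of $w$ are skipped. Its \emph{weight} $\mu$ is its probability, as a polynomial in $X$, when positions are skipped independently with probability $X$. Words of $B'$ are encoded by their reduced sets. A word of $\cD_{k-1}(z)$ is encoded by the positions of $w$ not used in its leftmost embedding in $z$, which include $0$.

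\begin{lemma}\label{lem:local}
Let an event prescribe the status of position $0$, and let its weight $\mu$ have order $e$. At most $\langle\mu\rangle+O(n^{k-e-q})$ words of $\cD_k(w)$ satisfy it.
\end{lemma}

\begin{proof}
It suffices to treat an event that prescribes $a$ skipped and $b$ kept positions. The other positions form boundedly many intervals. On each interval the embedding is leftmost or rightmost, so it is determined by the subsequence. An interval of length $M$ with $j$ skips therefore allows at most
\[
V(M-j,j)=\binom Mj-M\binom M{j-q}+O(n^{j-q})
\]
possibilities, where the left side is read as $0$ if $j>M$. The expansion follows from $Q=(1-X^q)/(1-X)$. By Vandermonde's identity, the convolution in $j$ of two such expressions has the same form, with the lengths added. The total is thus at most $V(m-b,k-a)+O(n^{k-a-q})$. Finally, $V(m-b,k-a)=\langle X^aQ^{-b}\rangle$ and $Q^{-1}\equiv1-X\pmod{X^q}$.
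\end{proof}

\begin{lemma}\label{lem:interior}
In Case 2, some pattern of bounded length satisfies \eqref{eq:goal}.
\end{lemma}

\begin{proof}
We first extract a pattern for which the bound on $|A|$ holds. We then prove the bound on $|B|$ by showing that enough sets of skipped positions do not occur.

\medskip\noindent
\emph{Choosing the pattern.}
Start with $A^\circ=A'$, and let $\cY$ be the family of the cell sets of the words in $B'$. A cell is \emph{available} if it lies in a member of $\cY$ and its position has not been used. Perform the following steps as long as possible.
\begin{itemize}
\item A \emph{$0$-step} uses an available cell common to all of $A^\circ$. It removes from $\cY$ every member with a cell at that position.
\item A \emph{$1$-step} uses an available cell common to all of $\cY$. It removes from $A^\circ$ every word with that cell.
\end{itemize}
A $1$-step is allowed only when no $0$-step is possible. Before the first $0$-step, it is also required to use a positive position. The number of steps is bounded, and $A^\circ$ never becomes empty. By Lemma~\ref{lem:cells}(a), every word of $A^\circ$ shares an available cell with every member of $\cY$.

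Suppose that $i$ steps of type $0$ and $j$ steps of type $1$ have been made, and that $\cY\ne\varnothing$. Then
\begin{equation}\label{eq:stuck}
\text{if no $0$-step is possible, only $O(n^{k-j-2})$ words of $B'$ remain.}
\end{equation}
Indeed, fix $x\in A^\circ$, and for each available cell of $x$ fix a word $x'\in A^\circ$ without it. Every remaining word has one of these cells and another available cell of the corresponding $x'$.

If no step at all is possible, the same argument with the two sides exchanged gives $|A^\circ|=O(n^{s-i-2})$. It needs one addition when $i=0$, since a cell at a negative position may then be common to all of $\cY$. Inserting the symbol of this cell into $z$ gives a word $w'$ whose common prefix with $z$ is shorter than $u$. By the choice of $(z,w)$, some word of $B$ is not contained in $w'$. By Lemma~\ref{lem:cover}(a), only $O(n^{s-2})$ words of $A$ have this cell.

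Let $\omega$ record the types of the steps, with one extra zero appended if $\cY\ne\varnothing$ at the end. By Lemma~\ref{lem:cells}(b), the number of words removed at a $1$-step is at most the contribution to $\alpha(\omega)$ of the corresponding term of \eqref{eq:theta}. The last term bounds the final $A^\circ$. When a zero was appended, this holds because that term contributes $\Theta(n^{s-i-1})$. Hence $|A|\le\alpha(\omega)$.

\medskip\noindent
\emph{Losses.}
Use the notation of \eqref{eq:explicit}, and put $\sigma=\sigma_1$, $p=p_1$ and $\gamma=\gamma_1$, so that $\sigma=(q-1)p-\gamma$. We have $p_j=p+j-1$ unless $\sigma_j\ge\sigma+q-1$. Therefore
\begin{equation}\label{eq:target}
\beta(\omega)=\Bigl\langle X+\sum_jM_j-\Delta\Bigr\rangle+O(n^{k-\sigma-q-1}),
\end{equation}
where
\[
M_j=X^{\sigma_j+1}(1-X)^{p+j-1},\qquad \Delta=\sum_jM_jX^{\gamma_j}.
\]
The first term of $\Delta$ has order $\sigma+1+\gamma\le\sigma+q$. For $j\ge2$, the $j$th term has order at least $\sigma_{j-1}+q$.

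Let $B_0=\cD_{k-1}(z)$. Its event $\cE_0$, that $0$ is skipped, has weight $X$, and $|B_0|\le\langle X\rangle$. For $j\ge1$, let $B_j$ be the class of words of $B'$ removed at the $j$th zero. The class of an appended zero consists of all remaining words. Call $B_j$ \emph{thin} if $|B_j|=O(n^{k-\sigma_j-2})$. By \eqref{eq:stuck}, the class of an appended zero is thin.

Call a position \emph{fixed} if every word of $B'$ keeps it. Position $0$ is fixed, and no step uses a fixed position. Suppose that $p$ fixed positions have been designated. The words removed at the $j$th $0$-step skip its position and those of all earlier $1$-steps. They keep the designated positions and those of all earlier $0$-steps. This event $\cE_j$ has weight $M_j$.

A \emph{loss of order $e$} in $B_j$ is a subevent of $\cE_j$ of weight $X^e+O(X^{e+1})$ that no word of $B_j$ satisfies. Losses of equal order with distinct minimal skipped sets add up in that order. A thin class $B_j$ counts as a loss of order $\sigma_j+1$.

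It suffices to find losses whose total exceeds $\Delta$, with the first difference in some degree $e\le\sigma+q$, or $e\le q$ if a loss in $B_0$ is used. Indeed, Lemma~\ref{lem:local} and \eqref{eq:target} then give
\[
\beta(\omega)-|B|\ge\langle X^e\rangle-O(n^{k-e-1}).
\]
If $e\le k$, the right side is positive. If $e>k$, it tends to $0$, and the left side is an integer. In both cases $|B|\le\beta(\omega)$.

\medskip\noindent
\emph{The first run of zeros.}
Let $S$ be the set of positions of the first $\sigma$ steps. They are all positive. Let $H$ consist of $0$ and the anchors of these $\sigma$ cells. Every position in $H$ is fixed.

If a class in the first run of zeros is thin, we are done, with $e=\sigma+1$; kept positions play no role in this degree. So we assume that none is thin. Let $R=\{P_1,\dots,P_\nu\}$ be the positions of this run. Permuting its steps does not affect the rest of the procedure, so we may assume $|P_1|\le\dots\le|P_\nu|$.

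Let $P\in R$. Only $O(n^{k-\sigma-2})$ words skip $S\cup\{P\}$ and a further position adjacent to it. Hence $S\cup\{P\}$ is reduced, and its word $z_P$ has the first $\sigma$ chosen cells. By Lemma~\ref{lem:cover}(a), $z_P$ is contained in every word of $A$, since otherwise the class of $P$ would be thin. Thus the cell of $z_P$ at $P$ is common to $A^\circ$, and we take it to be the cell used at that step. By the anchor of $P$ we mean its anchor in $z_P$.

\begin{claim}\label{cl:detached}
Suppose that the designated positions lie in $H$, and that the anchor $P'$ of some $P\in R$ lies outside $H\cup R$. Then the procedure can be continued after the first run of zeros so that $|A|\le\alpha(\omega)$ still holds and there is a loss of order at most $\sigma+2$ outside $B_0$.
\end{claim}

\begin{proof}
No position of $S$ is anchored at $P'$, so $P'$ is adjacent to $P$. Let $P''$ be the next position outside $S$ from $P'$ towards $0$, and put $\delta=w_{P'}$ and $\delta'=w_{P''}$. If $\delta'\in\{w_P,\delta\}$, then no reduced set containing $S\cup\{P,P'\}$ keeps $P''$. This is a loss of order $\sigma+2$.

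Otherwise assume $P<0$, the other case being its mirror image. Every $x\in A^\circ$ has $\delta$ in $G_P$. Regard the part of $G_P$ after its first $\delta$ as a gap at a new position $*$. This part is an arbitrary word avoiding $w_P$. So Lemma~\ref{lem:cells}(b) remains valid with cells at $*$, as long as the cell $(P,\delta)$ is required.

Every $x\in A^\circ$ has one of the cells $(*,\delta')$ and $(P',\delta')$. If it had neither, the leftmost embedding of $z_P$ would place $\delta$ in $G_P$, but could not place the following $\delta'$ at or before the displayed $w_{P'}$. From there the proof of Lemma~\ref{lem:cells}(a) applies and gives $z_P\not\preceq x$, a contradiction.

We may therefore add $\{(*,\delta'),(P',\delta')\}$ to $\cY$ at the end of the first run of zeros and continue. If the next entry of $\omega$ is a zero, its class is thin by \eqref{eq:stuck}. Otherwise a $1$-step uses one of these two cells. The other is then common to $A^\circ$, and we use it for a $0$-step. Its class is empty, because no word of $B'$ has a cell at $*$. In either case we have the required loss. The events of later classes may now prescribe fewer kept positions, but this affects only degrees above the order of that loss.
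\end{proof}

We use one more source of losses. Suppose that $\sigma\le q-2$, so that $p=1$, and designate only $0$. Let $W$ be an interval of $q+1$ positions containing $S\cup\{0,1,P_1\}$. It contains positions $i<i'$ with $w_i=w_{i'}$. If neither is $0$, no word of $B_0$ skips $\{0\}\cup[i,i')$ and keeps $i'$. If one of them is $0$, no word of $B_1$ skips all of $[i,i']\setminus\{0\}$. Thus $W$ yields a loss of order at most $q$. If the order equals $q$, the minimal skipped set is $W\setminus\{\max W\}$ or $W\setminus\{0\}$. Hence \emph{different intervals give different losses, unless one of the losses has order less than $q$.}

We finish by considering three subcases.

\medskip\noindent
\textbf{Subcase 1:} $\sigma=0$.
Here $\Delta$ has order $q$, and its coefficient of $X^q$ is at most $\nu+1$. Every $P\in R$ is positive, since otherwise the pair $(z_P,w)$ would have a common prefix shorter than $u$. A loss of order at most $2<q$ suffices, so by Claim~\ref{cl:detached} we may assume $R=\{1,\dots,\nu\}$.

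Since $|u|\ge2$, the intervals $[-2,q-2]$, $[-1,q-1]$ and $[0,q]$ give three losses of order at most $q$. For each $2\le P\le\nu$, take $i<i'$ in $[P-1,P+q-1]$ with $w_i=w_{i'}$. If $i=P-1$, no word of $B_P$ skips $[P,i']$. If $i\ge P$, no word of $B_1$ keeps $i$ and skips $\{1\}\cup(i,i']$. Each of these losses has order at most $q$, and the second has order $q$ only if $(i,i')=(P,P+q-1)$. So we have either a loss of order less than $q$, or $\nu+2$ distinct losses of order $q$. Both suffice.

\medskip\noindent
\textbf{Subcase 2:} $\sigma\ge1$ and $z$ is not cyclic.
Two equal symbols of $z$ at distance less than $q$ give a loss of order at most $q$ in $B_0$. If $\sigma\ge q-1$, then modulo $X^{q+1}$ we have $\Delta\equiv0$ and $M_j\equiv X^{\sigma_j+1}$. Kept positions again play no role, and this one loss suffices.

Let $\sigma\le q-2$. Then $\Delta=X^q+O(X^{q+1})$, so two distinct losses of order at most $q$ suffice. If $H\ne\{0\}$, a second fixed position gives a loss of order $\sigma+2\le q$ in $B_1$. If $H=\{0\}$ and the anchor of $P_1$ is not $0$, Claim~\ref{cl:detached} gives the second loss, because this anchor cannot lie in $R$. Otherwise $S\cup\{0,P_1\}=[-\varepsilon,\sigma+1-\varepsilon]$ with $\varepsilon\in\{0,1\}$. We then use the two intervals $[-1-\varepsilon,q-1-\varepsilon]$ and $[-\varepsilon,q-\varepsilon]$.

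\medskip\noindent
\textbf{Subcase 3:} $\sigma\ge1$ and $z$ is cyclic.
Let $q-a$ be the first positive position of $c$, so that $0\le a\le q-2$. For $\lambda\in H$, put $\lambda^+=q-a$ if $\lambda=0$ and $\lambda^+=\lambda+q$ otherwise. At most $\lambda^+-\lambda-1$ positions of $S$ are anchored at $\lambda$. Let $\eta_\lambda\ge0$ be this bound minus their actual number. Then
\begin{equation}\label{eq:spare}
a+\sum_{\lambda\in H}\eta_\lambda=(q-1)|H|-\sigma=(q-1)(|H|-p)+\gamma.
\end{equation}
Take the least $\lambda\in H$ for which $(\lambda,\lambda^+]$ misses $H$, and write $\eta=\eta_\lambda$. Then $\lambda^+\le q|H|\le|v|$. The set $J^+=(\lambda,\lambda^+]\setminus S$ has $\eta+1$ elements, and no word of $B'$ skips all of it, since $w_\lambda=w_{\lambda^+}$. If $a\le1$, then $|u|\ge2$ gives $w_{-a-1}=c$, so the same is true of $J^-=[-a-1,-1]$. When one of these sets is a singleton, its element is fixed. This gives
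\[
\phi=|H|+\mathbf 1_{a=0}+\mathbf 1_{\eta=0}
\]
fixed positions. If $|H|<p$, then \eqref{eq:spare} forces $|H|=p-1$, $\gamma=q-1$ and $a=\eta=0$. So either $\phi\ge p+1$, or $\phi=|H|=p$.

Suppose that $\phi\ge p+1$. An additional fixed position lowers the weight of each $\cE_j$ to $M_j(1-X)\le M_j(1-X^{\gamma_j})$. It remains to obtain a strict inequality for $j=1$ in degree at most $\sigma+q$. This is immediate if $\gamma\ge2$ or $\phi\ge p+2$. Otherwise $\gamma=1$ and $\phi=p+1$, and \eqref{eq:spare} leaves two possibilities:
\[
|H|=p,\quad\{a,\eta\}=\{0,1\};\qquad\text{or}\qquad |H|=p+1,\quad a,\eta\ge1,\quad a+\eta\le q.
\]
Use $J^-$ if $a=1$, and $J^+$ otherwise. This set has at most $q-1$ elements and contains none of the $\phi$ fixed positions. It gives a further loss in $B_1$ of order at most $\sigma+q$, as required.

Suppose finally that $\phi=|H|=p$, and designate $H$. Then $a,\eta\ge1$ and $a+\eta\le\gamma$. Since $\Delta$ has order $\sigma+1+\gamma$, one loss of order at most $\sigma+\gamma$ suffices. If $a\ge2$, then $|J^+|\le\gamma-1$ gives such a loss in $B_1$. If $a=1$ and $\gamma\ge3$, then $J^-$ does.

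There remains the case $a=\eta=1$ and $\gamma=2$. If the anchor of $P_1$ is outside $H$, apply Claim~\ref{cl:detached}. Otherwise note that, by \eqref{eq:spare}, $\lambda$ is the only element of $H$ with $\eta_\lambda>0$. So either $P_1=-1\in J^-$ or $P_1\in J^+$. Both sets have two elements, and the one containing $P_1$ gives a loss of order $\sigma+2$ in $B_1$.
\end{proof}

Lemmas~\ref{lem:end} and~\ref{lem:interior} establish \eqref{eq:goal} in both cases, which completes the induction. Nonempty subsets of compatible sets are compatible, so together with Theorem~\ref{thm:lower} this proves Theorem~\ref{thm:main}.

\section{Conclusion and Open Problems}

For fixed $q$ and $t$ and sufficiently long words, we have determined the worst-case list size for every number of distinct deletion or insertion reads. We have not estimated $n_0(q,t)$. Some condition on $n$ is necessary. For $q=4$, $t=2$ and $n=4$, the sets $A=\{01,10\}^2$ and $B=\{0,1\}^2$ are compatible and have four elements each, which the table in the introduction does not allow.

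\medskip\noindent
\textbf{Question 1.} For $q\ge3$, does Theorem~\ref{thm:main} hold whenever $n\ge C_qt$, for a constant $C_q$?

\medskip
Our result places no restriction on the transmitted word. Zhu's second question \cite{Zhu} concerns codes, and it has a natural extension to all numbers of reads.

\medskip\noindent
\textbf{Question 2.} Which pairs $(|A|,|B|)$ occur when $A$ is required to have minimum Levenshtein distance at least $d$?

\end{document}
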